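# PIVOTING IN THE LINEAR PROGRAM FOR A GITTINS INDEX: EXPONENTIAL AND CUBIC BOUNDS

Claude

*Autonomous unpublished manuscript*

We study the simplex method on the Chen–Katehakis program for one Gittins index of a project with $K$ states. Bland's rule can take exponentially many pivots at any discount factor. So can Dantzig's rule and the greatest improvement rule when the discount factor is close enough to 1. The cyclic, least entered and random edge rules always take $O(K^3)$ pivots, the last in expectation, and for the cyclic rule this order is attained.

**1. Introduction.** A project in a multi-armed bandit problem is a Markov chain on a set $S$ of $K$ states, with transition probabilities $p_{ij}$ and rewards $r_i$ discounted by $\alpha\in(0,1)$. It is optimal to work on a project whose current state has the largest index (Gittins and Jones 1974). Fix a state $k$ and write

$$S'=S-\{k\},\qquad H=\frac1{1-\alpha},\qquad \lambda=(1-\alpha)z,\qquad q_i=r_i-\lambda+\alpha\sum_{j\in S'}p_{ij}y_j .$$

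Chen and Katehakis (1986) proved that the index $M(k)$ is the optimal $z$ in the following program $(P_k)$. We omit their variable $y_k$, which they show to be zero.

$$\text{minimize}\quad \sum_{j\in S'}y_j+Kz$$

subject to $q_k\le 0$ and

$$y_i\ge 0,\qquad i\in S', \tag{1}$$

$$y_i\ge q_i,\qquad i\in S'. \tag{2}$$

The programs of different states are nearly identical, and they suggested exploiting this by solving them in sequence.

There is a good reason to expect few pivots. With $z$ held fixed, (1) and (2) describe an optimal stopping problem, which every pivot rule solves in at most $2K$ steps (see Foniok *et al.* 2009). We show that freeing this one variable changes the picture completely.

Bland's rule can take $2^{K/2}$ pivots for any $\alpha$. For $\alpha$ close enough to 1, depending on $K$, Dantzig's rule can take $2^{K/2}$ pivots and the greatest improvement rule $2^{K/4}$. Dantzig's rule remains exponential, with high probability, when the programs are solved in random order with warm starts. It can also take $H^{1-\varepsilon}$ pivots with only $O(\log H)$ states. Hence the exponent of $H$ in the upper bound $O(K^2H\log H)$ of Scherrer (2016), which refines Ye (2011), cannot be lowered even for Gittins indices. In the other direction, we prove an $O(K^3)$ bound, independent of $\alpha$, for the cyclic, least entered and (in expectation) random edge rules. We show that it is tight for the cyclic rule.

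Exponential examples for general linear programs are due to Klee and Minty (1972), Jeroslow (1973) and Avis and Chvátal (1978). For Markov decision problems the closest results are those of Melekopoglou and Condon (1994), Fearnley and Savani (2015) and Disser and Mosis (2023). Those constructions are free to choose all the actions. In $(P_k)$ the only alternative to continuing is one action common to all states, a restart in $k$ (Katehakis and Veinott 1987). This restriction matters: our three polynomial rules are all superpolynomial on general Markov decision problems (Friedmann *et al.* 2011, Avis and Friedmann 2017, Disser *et al.* 2023).

Our lower bounds concern pivot rules. The indices themselves can be found in $O(K^3)$ arithmetic operations by parametric programming (Kallenberg 1986, Niño-Mora 2007).

**2. Bases and networks.** We apply the simplex method to the dual of $(P_k)$, as is usual for Markov decision problems. This is the dual simplex method for $(P_k)$. For $C\subseteq S'$, the *basis* $C$ is the system

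$$q_k=0,\qquad y_i=q_i\ \ (i\in C),\qquad y_i=0\ \ (i\in S'-C).$$

LEMMA 1. a. *The dual feasible bases are exactly the bases $C$, and they are nondegenerate in the dual.*

b. *A pivot either adds to $C$ a state with $q_i>0$ or drops from $C$ a state with $y_i<0$. It does not decrease $\lambda$.*

PROOF. Put $v_i=y_i+z$ and $v_k=z$. The objective is $\sum_S v_i$. The constraints belonging to $i$ are $v_i\ge r_i+\alpha\sum_S p_{ij}v_j$ and, if $i\ne k$, $v_i\ge v_k$. The dual equation of $v_i$ forces their multipliers to sum to at least 1. So a dual feasible basis contains exactly one constraint of each state.

Conversely, the basis $C$ reads $v=r_C+P_Cv$, where $P_C\ge0$ and the row sums of $P_C^2$ are at most $\alpha$. Thus $(I-P_C)^{-1}\ge I$, and all basic multipliers are at least 1. This proves (a).

A pivot brings in a violated constraint, which by (a) replaces the other constraint of the same state. If $C'$ is the new basis, $v$ increases by the violation times a column of $(I-P_{C'})^{-1}$. ∎

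A pivot rule chooses among the violated constraints.

- *Dantzig's rule* takes a largest violation, that is, a largest reduced cost.
- *Bland's rule* takes the first, listing (1) before (2) and each group by state number.
- The *greatest improvement rule* maximizes the change in the objective.
- The *cyclic rule* of Cunningham sweeps repeatedly through the constraints in a fixed order, and pivots on each one that is violated when it is reached.
- The *least entered rule* of Zadeh takes one that has been chosen least often.
- The *random edge rule* chooses uniformly.

We describe our examples as *networks*. A network is a system of forms

$$q_i=\kappa_i-d_i\lambda+\sum_{j\in S'}w_{ij}y_j\qquad(i\in S),$$

with $d_i>0$ and $w_{ij}\ge0$. We say that $i$ *sees* $j$ if $w_{ij}>0$, and we require this relation to be acyclic. Bases are defined as before. We write $q(i)$ and $y(i)$ when convenient.

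LEMMA 2. *Given a network, suppose that numbers $\sigma_i$ satisfy*

$$\sigma_id_i\ge1,\qquad \sum_j w_{ij}\sigma_i/\sigma_j+(1-\alpha)\sigma_id_i\le1\qquad(i\in S). \tag{3}$$

a. *There is a project on $S$ which, at every basis, has the same $\lambda$ as the network and has variables $\sigma_iy_i$.*

b. *The same constraints are violated in both. In the project, the violations of (1) and (2) are $\sigma_i|y_i|$ and $q_i/d_i$ respectively.*

c. *Every network has numbers $\sigma_i$ that satisfy (3) for all $\alpha$ close enough to 1.*

PROOF. Set $r_i=\kappa_i/d_i$, $\alpha p_{ii}=1-1/(\sigma_id_i)$, and $\alpha p_{ij}=w_{ij}/(d_i\sigma_j)$ for $j\in S'-\{i\}$. By (3), these probabilities are nonnegative and sum to at most 1. Add the remainder to $p_{ik}$. With the convention $y_k=0$,

$$r_i-\lambda+\alpha\sum_{j\in S'}p_{ij}\sigma_jy_j-\sigma_iy_i=(q_i-y_i)/d_i ,$$

which gives (a) and (b). For (c), choose the $\sigma_i\ge1/d_i$ in topological order, growing so fast that each sum over $j$ in (3) is at most $1/2$. ∎

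The use of loops to rescale reduced costs follows Fearnley and Savani (2015) and Disser and Mosis (2023).

For a network, let $F_C(\lambda)$ be the value of $q_k$ when $\lambda$ is arbitrary and the other equations of the basis $C$ hold. Then $F_C$, like each $q_i$, is affine and strictly decreasing in $\lambda$. Its zero is the $\lambda$ of the basis. By acyclicity,

$$F_{C\cup\{j\}}-F_{C-\{j\}}=\pi_jq_j, \tag{4}$$

where $\pi_j$ is the sum, over the paths from $k$ to $j$ with interior in $C$, of the products of their weights.

**3. Exponential paths.** Fix integers $J,L\ge1$ and numbers $0<w\le1/J$, $\rho>0$ and $\theta\ge2(1+2^L/\rho)$. Put

$$B_0=1,\qquad A_n=\theta B_{n-1},\qquad B_n=4A_n/w .$$

The set $S'$ consists of states $a_{nj}$ and $b_{nj}$, where $1\le j\le J$ and $1\le n\le L$. We call $n$ the *level*. We *rank* the states by $n$, then by $j$, with $a_{nj}$ before $b_{nj}$. For $0\le n\le L$ let

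$$s_n=\lambda-w\sum_{l>n}\sum_j y(b_{lj}).$$

Our network is

$$
\begin{aligned}
q(b_{nj})&=B_n-s_n,\\
q(a_{nj})&=A_n-s_n+w\sum_{i<j}y(b_{ni})=A_n-s_{n-1}-w\sum_{i\ge j}y(b_{ni}),\\
q_k&=-s_0+\rho\sum_{n,j}y(a_{nj}).
\end{aligned}\tag{5}
$$

Although $\lambda$ never decreases, the levels below $n$ feel it only through $s_{n-1}$. Adding $a_{nj}$ will push $s_{n-1}$ so high that they all leave the basis. Exchanging $a_{nj}$ for $b_{nj}$ will then return $s_{n-1}$ to zero, and they must start over.

Define sequences of steps $R_n$ as follows. The sequence $R_0$ is empty. To perform $R_n$, first perform $R_{n-1}$. Then, for $j=1,\dots,J$:

(i) add $a_{nj}$;

(ii) drop all the $b$'s of levels below $n$, one at a time, in any order;

(iii) add $b_{nj}$;

(iv) drop $a_{nj}$;

(v) perform $R_{n-1}$.

The *run* is $R_L$, started from the empty basis. By induction, each occurrence of $R_n$ starts from a basis with no $a$ and no state of level at most $n$. Its net effect is to add all the $b$'s of those levels. Its length $\ell_n$ satisfies $\ell_n\ge(J+1)\ell_{n-1}+3J$, so

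$$\ell_L\ge3\big((J+1)^L-1\big). \tag{6}$$

LEMMA 3. *Consider a basis from which one of the steps (i)–(iv) is taken, with parameters $n,j$.*

a. *In (i), $0\le s_l<B_l$ for all $l$. The same holds at any basis containing no $a$.*

b. *In (ii) and (iii), $2B_{n-1}\le s_{n-1}<A_n$, $y(a_{nj})>0$, and every state of level below $n$ has $q\le-B_{n-1}$. In (iii), $A_n-s_{n-1}=A_n/(1+\rho)$.*

c. *In (iv), $-4A_n<s_{n-1}<0$ and $y(a_{nj})\le-A_n/(1+\rho)$.*

d. *In all cases, $|s_l|<B_l$ for $l\ge n$.*

PROOF. If the basis contains $j_l$ of the $b$'s of level $l$, then

$$B_l-s_l=\frac{B_l-s_{l-1}}{1+j_lw},\qquad 1\le1+j_lw\le2. \tag{7}$$

Thus $s_l$ is a convex combination of $s_{l-1}$ and $B_l$, with positive weight on the former.

a. Here $s_0=0$, and the claim follows from (7).

b. Here $y(a_{nj})=A_n-s_{n-1}$, so $s_0=\rho(A_n-s_{n-1})$. By (7), $s_0=\Gamma s_{n-1}-\Delta$ with $1\le\Gamma\le2^L$ and $\Delta\ge0$. Hence

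$$s_{n-1}\ge\rho A_n/(\rho+2^L)\ge2B_{n-1}.$$

Descending through $l=n-1,\dots,1$, we find from (5) that all states of level $l$ have $q\le-B_{n-1}$ and that $s_{l-1}\ge s_l$. In particular $s_0>0$, so $y(a_{nj})>0$ and $s_{n-1}<A_n$. In (iii) we have $s_0=s_{n-1}$, which gives the last claim.

c. Let $\gamma=w/(1+jw)$, so that $w/2\le\gamma\le w/(1+w)$. We have $s_{n-1}=s_0=\rho y(a_{nj})$ and $y(a_{nj})=A_n-s_{n-1}-\gamma(B_n-s_{n-1})$. Therefore

$$y(a_{nj})=-\frac{\gamma B_n-A_n}{1+\rho(1-\gamma)} .$$

Now use $\gamma B_n\ge2A_n$ and $\gamma B_n/(1-\gamma)\le wB_n=4A_n$.

d. In each case $|s_{n-1}|<B_n$. Apply (7). ∎

LEMMA 4. a. *When the run adds a state, that state has $q>0$, every state in the basis has $y>0$, and every state of lower rank outside the basis has $q<0$.*

b. *When the run drops a state, the states that it is allowed to drop have $y<0$, and the other states in the basis have $y>0$.*

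c. *A dropped state has $q<0$ at every later basis, up to and including the next one, if any, from which a state of higher rank is added.*

PROOF. If $b_{li}$ is in the basis and $-B_{l-1}<s_{l-1}<B_l$, then (5) and (7) give

$$q(a_{li})\le A_l-s_{l-1}-\tfrac w2(B_l-s_{l-1})=-A_l-(1-\tfrac w2)s_{l-1}<0. \tag{8}$$

By Lemma 3 and (7),

$$q(a_{nj})>A_n/2\ \text{ in (i)},\qquad q(b_{nj})>B_n/4\ \text{ in (iii)}. \tag{9}$$

Parts (a) and (b) follow from (8), (9) and Lemma 3.

For a state dropped in (ii), part (c) is Lemma 3(b). After $a_{nj}$ is dropped, Lemma 3(a) and (d) give $|s_{n-1}|<B_{n-1}$ throughout (v), including its last basis. So (8) applies to $a_{nj}$. The step after (v), if there is one, adds a state of higher rank. ∎

THEOREM 1. *Let $J,L\ge1$, and start the simplex method for $(P_k)$ from the empty basis. The following hold however ties are broken.*

a. *For every $\alpha\in(0,1)$ there is a project with $K=2L+1$ on which Bland's rule takes at least $2^{K/2}$ pivots.*

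b. *For every $\alpha$ with $H\ge2^{13}(2^{16}J)^L$ there is a project with $K=2JL+2$ on which Dantzig's rule takes at least $2(J+1)^L$ pivots. For $J=1$ this is $2^{K/2}$.*

c. *For every $\alpha$ close enough to 1, depending on $L$, there is a project with $K=4L+1$ on which the greatest improvement rule takes at least $2^{K/4}$ pivots.*

PROOF. a. Take $J=1$ and $w=\rho=\alpha/(2L)$, and number the states by rank. In (5) every $d_i$ is 1 and the weights in each form sum to at most $\alpha$. So (3) holds with all $\sigma_i=1$. By Lemma 4(a) and (b), Bland's rule follows the run. Apply (6).

b. Take $w=1/J$, $\rho=2^{L+7}$ and $\theta=4$, so that $B_n=(16J)^n$. Put $\delta=\frac14(2^{12}J)^{-L}$ and

$$d(a_{nj})=\delta(1+j/J)16^{2n-1}A_n,\qquad d(b_{nj})=\delta(1+j/J)16^{2n}B_n .$$

These numbers lie in $(64\delta,\frac12]$. Introduce a state $0$ with $q_0=G-\lambda$, where $G=3B_L$. To the form $q_i$ of each $a$ and each $b$, add

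$$(1-d_i)(y_0-G+\lambda).$$

The result is a network in which $q_i$ has the coefficient $-d_i$ on $\lambda$. The added terms vanish whenever $0$ is in the basis.

Let $\sigma=\rho/\delta$, and choose

$$\sigma_k=1,\qquad \sigma(a_{nj})=\sigma,\qquad \sigma(b_{nj})=8^n\sigma,\qquad \sigma_0=8^{L+1}\sigma .$$

Each form puts total weight at most 1 on the $b$'s of any one level, and at most 1 on state $0$. So for $i\ne k$ the sum in (3) is at most $1/7$. For $i=k$ it is at most $(L+\rho JL)/\sigma<1/7$. Also

$$1\le\sigma_id_i\le\sigma_0=2^{12}(2^{16}J)^L\le H/2.$$

Thus (3) holds.

At the empty basis $\lambda=0$, and each $a$ and each $b$ has $q\le B_L-G/2<0$. The first pivot therefore adds $0$. Along the run $\lambda=s_L<B_L$, so $y_0$ stays positive. We check that the rule now follows the run.

Call $\delta$ times a violation its *score*. By Lemma 2, an addition scores $\delta q_i/d_i$ and a drop scores at least $\rho|y_i|$. Consider a step with parameters $n,j$. By Lemma 3(d), $q(b_{li})<2B_l$ for $l\ge n$ and $q(a_{li})<2A_l$ for $l>n$. So adding a $b$ of level $n$ scores less than $2\cdot16^{-2n}$, and adding any state of a higher level scores less than $16^{-2n}/8$. In view of Lemma 4, the following comparisons suffice.

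In (i), the states $a_{ni}$ with $i\ge j$ have equal $q$. Among them $a_{nj}$ has the highest score, and by (9) it exceeds $4\cdot16^{-2n}$.

In (ii), each permitted drop scores at least $\rho$. Every addition scores less than 1, because $q(a_{ni})<A_n$.

In (iii), the states $b_{ni}$ with $i\ge j$ have equal $q$. Among them $b_{nj}$ has the highest score, and by (9) it exceeds $16^{-2n}/8$. Each $a_{ni}$ with $i>j$ has $q=A_n/(1+\rho)$, and so scores less than $16^{1-2n}/128=16^{-2n}/8$.

In (iv), dropping $a_{nj}$ scores more than $A_n/2\ge2$. The $a$'s of level $n$ and all states of lower levels have $q<5A_n$, so adding one scores less than $5A_n/64$. Other additions score less than 1.

By (6), there are at least $3(J+1)^L-2\ge2(J+1)^L$ pivots.

c. As in Jeroslow (1973), we hide large improvements behind small ones. Take (5) with $J=w=\rho=1$, and number its states $1,\dots,2L$ by rank. Let $\eta>0$ be small. Give each state $i$ a new state $i'$, its *gate*. The gate receives the old form of $i$, while $i$ receives the form

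$$q(i)=y(i')-\eta(1+\lambda).$$

Add $\sum_i\eta^{i+1}y(i')$ to $q_k$.

To a basis $D$ of this network associate $C=\{i:\ i,i'\in D\}$. As $\eta\to0$, the values of $\lambda$ and $q(i')$ at $D$ tend to those of $\lambda$ and $q_i$ at the basis $C$ of (5). The slopes of the functions $F_D$ stay bounded and bounded away from zero. By (4), a pivot on a state $j$ therefore raises $\lambda$ by an amount of exact order $\pi_j|q_j|$. Call this amount the *gain*. We always have $\pi_i\ge1$, while $\pi_{i'}=\eta^{i+1}$ if $i\notin D$.

We claim that, for small $\eta$, pivots of greatest gain carry $C$ through the run. The invariant is that $D$ consists of the states of $C$, their gates, and possibly some *idle* gates. An idle gate belongs to a state that has been dropped, with no state of higher rank added since. By Lemma 4(c), its value has a negative limit. Since $\lambda\ge0$, no unprimed state can be added to such a basis.

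Suppose that the run next drops a state. By Lemma 4(b), the gains of order 1 come from dropping a permitted state $i$ or its gate. All other gains are $O(\eta^2)$. Moreover,

$$F_{D-\{i\}}-F_{D-\{i'\}}=\pi_i\eta(1+\lambda)+\eta^{i+1}q(i'),$$

which is positive on any bounded range of $\lambda\ge0$ when $\eta$ is small. So a permitted state $i$ is dropped, and its gate becomes idle.

Suppose that the run next adds $i$. By Lemma 4(a), the available pivots are:

- dropping an idle gate $j'$, with gain of exact order $\eta^{j+1}$;
- adding $i'$, with gain of exact order $\eta^{i+1}$;
- possibly adding gates of higher rank, with gain $O(\eta^{i+2})$.

So the idle gates of lower rank are dropped, and then $i'$ is added. Adding $i$ is now the only pivot with gain of order 1. It restores the invariant, and the claim follows.

There are finitely many bases, so we may fix one sufficiently small $\eta$. Fix the $\sigma_i$ by Lemma 2(c). The objective is $\sum_i\sigma_iy_i+KH\lambda$, and at each basis $y$ and $\lambda$ do not depend on $\alpha$. For large $H$, a pivot of greatest improvement is therefore one of greatest gain. Apply (6). ∎

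COROLLARY. a. *Let $0<\varepsilon<1$. For every $\alpha$ close enough to 1 there is a project with $O_\varepsilon(\log H)$ states on which Dantzig's rule, started from the empty basis, takes at least $H^{1-\varepsilon}$ pivots.*

b. *Suppose that the programs $(P_l)$, $l\in S$, are solved by Dantzig's rule in uniformly random order, each from the final basis of the preceding one. For arbitrarily large $K$ there are a project and a discount factor for which this takes at least $2^{(K-1)/6}$ pivots with probability $1-e^{-\Omega(K)}$.*

In (b), the state whose program has just been solved may be placed either inside or outside the next starting basis.

PROOF. a. Choose $J$ with $J+1\ge(2^{16}J)^{1-\varepsilon/2}$, and the largest $L$ that Theorem 1(b) allows. The number of pivots is at least $(H/(2^{29}J))^{1-\varepsilon/2}$.

b. Take the project of Theorem 1(b) with $J=1$ and $K_0$ states. Its largest reward is $r_0=G$. Redirect all transitions into $k$ to a new absorbing state with reward $-1$. That state is never added while $\lambda\ge0$. Adjoin $K_0$ copies of $k$, and $K_0$ absorbing *top* states with distinct rewards above $G$. Then $K=3K_0+1$.

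For a top state $l$, the unique optimal basis of $(P_l)$ consists of the top states with larger rewards. Suppose that a copy of $k$ comes next. The top states, $k$ and its copies cannot be reached from any other state, so pivots on them affect nothing else. On the remaining states, the rule makes the pivots of Theorem 1(b), of which there are at least $2^{K_0/2}$.

Finally, reveal the order two states at a time. Each of the first $\lfloor K_0/4\rfloor$ pairs is a top state followed by a copy of $k$ with conditional probability at least $1/49$. ∎

**4. Rules with a cubic bound.** We return to an arbitrary project. The next lemma shows that a path can be long only if some violated constraint is neglected for a long time.

LEMMA 5. *Every sequence of pivots for $(P_k)$ can be divided into at most $K^2$ consecutive blocks so that, in each block, one fixed constraint is violated before every pivot.*

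PROOF. Let $g(\mu)$ be the unique solution of the stopping equations

$$g_i=\max\{0,h_i\},\qquad h_i=r_i-\mu+\alpha\sum_{j\in S'}p_{ij}g_j\qquad(i\in S').$$

It is continuous and nonincreasing in $\mu$. Hence $h_i(\mu)$ is strictly decreasing and has a unique zero $\mu_i$.

At any basis $y\le g(\lambda)$, since a positive maximum of $y_i-g_i(\lambda)$ would be at most $\alpha$ times itself. Thus $q_i\le h_i(\lambda)$. Call $i$ *dead* if $\mu_i<\lambda$. A dead state has $q_i<0$ and remains dead, so it is never added. Let $E$ be the set of the other states of $S'$.

We assign a *critical* violated constraint to each nonoptimal basis $C$. If $C$ contains dead states, take the constraint (1) of the one with the smallest number.

Otherwise $C\subseteq E$, and $E\neq\emptyset$ because $C$ is not optimal. Let $\mu=\min_E\mu_i\ge\lambda$ and $g=g(\mu)$. List $E$ by decreasing $g_i$, breaking ties by number. This list depends only on $E$. Put

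$$\Lambda=\max\{0,\ \max_j(g_j-y_j)\}.$$

We have $g_i=0$ outside $E$ and $g_i=h_i(\mu)$ on $E$. Hence $q_i-g_i\ge\mu-\lambda-\alpha\Lambda$ on $E$. If $\mu=\lambda$ and $\Lambda=0$, then $y=g$ and $C$ is optimal. Therefore

$$q_i>g_i-\Lambda\qquad(i\in E). \tag{10}$$

In particular $g_i-y_i<\Lambda$ on $C$. If $C=E$, this forces $\Lambda=0$, and (10) makes $C$ optimal. So the list has a first state $i^*$ outside $C$, and $\Lambda=g_{i^*}$. By (10), $i^*$ and all its predecessors have $q>0$. Thus no predecessor can be dropped, and the constraint (2) of $i^*$ is violated. We call it critical.

In both cases the critical constraint stays the same until it is chosen, or $E$ shrinks, or the sequence ends. End a block at each such event.

Put $n=K-1$. The set $E$ shrinks at most $n$ times, and at most $n$ dead states are dropped. For a fixed $E$ there are at most $|E|$ critical additions, because each lengthens the initial segment of the list contained in $C$. The number of blocks is thus at most $2n+n(n+1)/2+1\le K^2$. ∎

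THEOREM 2. a. *For every project, discount factor and starting basis, the cyclic and least entered rules solve $(P_k)$ in at most $2K^3$ pivots. The random edge rule takes at most $K^3$ pivots in expectation.*

b. *For every $T\ge1$ and every $\alpha$ close enough to 1, depending on $T$, there are a project with $K=7T+2$, a starting basis and an order of the constraints for which the cyclic rule takes at least $T^3$ pivots.*

PROOF. a. There are fewer than $2K$ constraints (1) and (2), and fewer than $K$ are violated at any basis. The cyclic rule reaches the critical constraint within $2K$ pivots. The random edge rule chooses it with probability at least $1/K$ at each pivot. Under the least entered rule, a chosen constraint has been used no more often than the critical one. So the largest number of uses of any constraint grows by at most one in each block. Apply Lemma 5.

b. We build a chain of states, one per sweep, and destroy it at the end of each of $T$ rounds. Number the pairs $(t,p)$ with $1\le t\le T$ and $0\le p\le2t+1$ lexicographically, as $\tau(t,p)=1,\dots,\Theta$. Put

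$$R=1000T,\qquad W=R^{\Theta+1},\qquad \epsilon=1/(200T).$$

The set $S'$ consists of $c_1,\dots,c_{2T+1}$, of $f_1,\dots,f_{2T}$, of $o_1,\dots,o_T$, and of one state $e_\tau$ for each $\tau=\tau(t,p)$ with $p\in\{0,2t+1\}$. The network is

$$
\begin{aligned}
q(e_\tau)&=\epsilon-\lambda/R^\tau,\\
q(c_1)&=1-\lambda/W+2\sum_t y(e_{\tau(t,2t+1)}),\\
q(c_p)&=y(c_{p-1})-\lambda/W\qquad(p>1),\\
q(f_j)&=-\lambda+\sum_{t:\,2t\ge j}R^{\tau(t,2t+1-j)}y(c_{2t+1-j})
+W\Big(\sum_{i<j}y(f_i)+\sum_{t:\,2t<j}y(e_{\tau(t,0)})\Big),\\
q(o_i)&=\tfrac12-\lambda/W+\sum_{j\text{ odd}}y(f_j),\\
q_k&=1-\lambda/W+\sum_\tau y(e_\tau)+\sum_jy(f_j).
\end{aligned}
$$

Lemma 2 turns it into a project. No state sees the $o$'s, so we ignore them for now.

For $\tau=\tau(t,p)$, define the *holder* to be $f_{2t+1-p}$ if $1\le p\le2t$, and $e_\tau$ otherwise. Let $C_\tau$ consist of the holder, the states $c_1,\dots,c_p$, and all $e_{\tau'}$ with $\tau'>\tau$.

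Evaluate this basis at any $\lambda\in[R^\tau/2,2R^\tau]$. The later $e$'s have positive values with sum below $0.01$. If $p\le2t$, the values of $c_1,\dots,c_p$ lie in $(0.99,1.02)$. If the holder is an $f$, its value plus $\lambda$ lies in $(0.99R^\tau,1.03R^\tau)$. So $F_{C_\tau}$ changes sign on the interval, and the $\lambda$ of $C_\tau$ lies in it. The equation $q_k=0$ then shows that the holder has $y<-0.99$.

A sweep consists of the six parts below. We follow one that starts from $C_\tau$ with $p\le2t$.

1. *Constraints (2) of $c_{2T+1},\dots,c_1$.* Only $c_{p+1}$ is added. Neither $k$ nor any state in the basis sees it, so no other value changes.

2. *Constraints (2) of $f_{2T},\dots,f_1$.* An $f_j$ outside the basis with $j>2t-p$ sees the holder with weight $W$. Its positive terms total less than $0.02W$, so it is not added. If $p<2t$, then $q(f_{2t-p})>0.99R^{\tau+1}-\lambda>0$, and this state is added. For $j<2t-p$, only the terms of earlier rounds contribute to the sums in $q(f_j)$. They total less than $0.01R^\tau<\lambda$, so nothing more is added.

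3. *Constraints (1) of $f_1,\dots,f_{2T}$.* If an $f$ has just been added, its value is positive by (4). Hence $\lambda<2R^{\tau+1}$. In that case there is no state $e_{\tau+1}$, so the later $e$'s and the $c$'s in the basis are still positive, and $q_k=0$ shows that the old holder is still negative. Thus, for $p\ge1$, just the old holder is dropped and we reach $C_{\tau+1}$. For $p=0$ nothing is dropped.

4. *Constraints (1) of $c_{2T+1},\dots,c_1$.* Nothing happens unless $p=2t$. In that case the new holder is $e_{\tau+1}$, so $y(c_1)<1+2(-0.99+0.01)<0$. All the $c$'s in the basis are negative. They are dropped in turn, without changing the other values.

5. *Constraints (1) of the $e$'s, latest first.* If $p=0$, just $e_\tau$ is dropped, giving $C_{\tau+1}$. If $p=2t$, just $e_{\tau+1}$ is dropped, giving $C_{\tau(t+1,0)}$ when $t<T$. Otherwise nothing happens.

6. *Constraints (2) of the $e$'s, and both constraints of each $o$.* A dropped $e$ is never added again, because $\lambda$ does not decrease.

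Starting from $C_1$, the sweeps therefore pass through all the bases $C_{\tau(t,p)}$ with $p\le2t$, one per sweep. For $1\le p\le2t$, the value $q(o_i)$ at such a basis is positive if $p$ is odd and negative if $p$ is even. Each of the $T$ states $o_i$ is thus pivoted on at least $\sum_t(2t-1)=T^2$ times. ∎

REMARKS. In Theorem 1(a) and (b), for rational $\alpha$, the data can be taken rational with length polynomial in $K$ and the length of $\alpha$. An exponentially large $H$ is necessary for an exponential path under Dantzig's rule, by the upper bound quoted in §1.

Theorem 2 gives a precise form to the suggestion of Chen and Katehakis. With the cyclic or least entered rule, solving all $K$ programs takes $O(K^4)$ pivots in any order. By the Corollary, no polynomial bound in $K$ holds with Dantzig's rule.

We have not determined the worst case of the steepest edge rule, nor whether the cubic bound is tight for the least entered and random edge rules.
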